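# FIXED POINTS AND MINIMAL DISPLACEMENT FOR COMPOSITIONS OF BREGMAN FIRMLY NONEXPANSIVE OPERATORS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether compositions and block operators of Bregman firmly nonexpansive maps have fixed points, or at least approximate ones, when their range is bounded but the factors need not have a common fixed point. Let $1<p,r<\infty$ and $f=\|\cdot\|^r/r$. In $L^p[0,1]$ with $p\neq2$, we construct two bounded closed convex sets such that the composition of their Bregman projections moves every point by at least a fixed positive amount. In $\ell^p$, approximate fixed points always exist, while fixed points always exist if, and only if, $r=p$. We also settle both questions for rearrangement invariant $f$ on rearrangement invariant spaces over $[0,1]$ that contain some $L^q$ with $q<\infty$. Here $f$ is a supercoercive Legendre function which is bounded, uniformly Fréchet differentiable and totally convex on bounded sets. Approximate fixed points always exist exactly when $f$ is a function of the mean and the variance on $L^2$, and fixed points exactly when $f(x)=g(\int x)+c\|x\|_2^2$.

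**Keywords:** Bregman projections, Bregman firmly nonexpansive mappings, minimal displacement, fixed points, rearrangement invariant spaces

**MSC2010 Classification:** 47H10, 47H09, 47J25, 46E30.

## 1. Introduction

In a Hilbert space, a composition of projections onto closed convex sets has a fixed point as soon as one of the sets is bounded, whether or not the sets meet [8, 11]. Even without boundedness it has approximate fixed points [2], and these are produced by its Picard iteration at an explicit rate [15]. In Banach spaces, the place of projections and resolvents is taken by their Bregman versions, which are Bregman firmly nonexpansive [3]. A single such map still has a fixed point whenever it has a bounded orbit [16, 21]. For several maps, however, the theory of cyclic Bregman projections [20] and of compositions and block operators [18] starts from a common fixed point. The Bregman methods for inconsistent problems surveyed in [7] modify the iteration.

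Pischke and Kohlenbach [19] recently made this theory quantitative. Their notion of a uniformly Bregman strongly nonexpansive map is formulated in terms of *approximate* fixed points. They show that it is preserved by compositions and block operators, again provided that there is a common fixed point. No such proviso is needed for compositions of ordinary strongly nonexpansive maps [6, 14]. This leads to a question which does not seem to have been considered: if a common fixed point is not assumed, does a composition with bounded range have approximate fixed points at all? For a nonexpansive map with bounded range this is immediate from the contraction principle, in every Banach space.

In this paper we show that the answer is negative already for two Bregman projections onto bounded sets, under the assumptions on $f$ used in [19]. We then determine, within two classes of functions, when approximate and exact fixed points always exist.

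The first class consists of the rearrangement invariant functions on rearrangement invariant spaces over $[0,1]$ containing some $L^q$ with $q<\infty$ (Theorem 5.3). There, approximate fixed points always exist only for functions of the mean and the variance on $L^2$. In particular, they can be absent for Alber's generalized projections [1] in $L^p$, $p\neq 2$, and for functions on $L^2$ arbitrarily close to $\|\cdot\|^2/2$. The second class consists of the functions of the norm of $\ell^p$, possibly together with finitely many further variables (Theorem 4.6). There, approximate fixed points always exist, but exact ones can be guaranteed only if the norm enters through an additive multiple of its $p$-th power. The positive results cover all maps with bounded range that are built from Bregman firmly nonexpansive maps by compositions and block operators. Every counterexample uses only two projections. We do not attempt a classification for arbitrary $f$.

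The main construction places the graph of a Lipschitz map without approximate fixed points, as provided by Lin and Sternfeld [17], in the boundary of a convex set. The second counterexample uses a curve running through a basis, an idea known from Hundal's example [12]. As in Kakutani's example [13], it exploits the loss of norm in weak limits. The existence results rest on Darbo's method [10] and on the weak continuity of the duality map of $\ell^p$, which was introduced into fixed point theory by Browder [5].

## 2. Preliminaries

### 2.1. Bregman functions and projections

Throughout, $X$ is a real reflexive Banach space. We work under the assumptions of [19, Theorem 6.10].

**Definition 2.1.** A function $f:X\to\mathbb R$ is *admissible* if it is a supercoercive Legendre function which is bounded, uniformly Fréchet differentiable and totally convex on bounded sets.

Let $f$ be admissible and write $D_f(x,y):=f(x)-f(y)-\langle x-y,\nabla f(y)\rangle$. We use the following standard facts (see [19, Sections 2–4 and 6]).

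(a) The gradient $\nabla f:X\to X^*$ is a bijection with inverse $\nabla f^*$. Both maps are bounded and uniformly continuous on bounded sets.

(b) If $(x_n)$, $(y_n)$ are bounded and $\langle x_n-y_n,\nabla fx_n-\nabla fy_n\rangle\to0$, then $\|x_n-y_n\|\to0$.

(c) For a nonempty closed convex set $C$, the Bregman projection $P_Cx$ is the unique $z\in C$ with
$$\langle y-z,\nabla fx-\nabla fz\rangle\le0\quad\text{for all }y\in C.$$

### 2.2. Compositions and block operators

A map $T:X\to X$ is *Bregman firmly nonexpansive* if
$$\langle Tx-Ty,\nabla fTx-\nabla fTy\rangle\le\langle Tx-Ty,\nabla fx-\nabla fy\rangle\quad\text{for all }x,y\in X.$$
Bregman projections and resolvents relative to $f$ of maximally monotone operators are examples [3]. Such a map satisfies
$$D_f(Tx,T0)\le\|Tx-T0\|\,\|\nabla fx-\nabla f0\|.$$
So it is bounded on bounded sets by supercoercivity, and hence uniformly continuous on bounded sets by [19, Lemma 4.14].

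The *block operator* of $T_1,\dots,T_N$ with weights $\lambda_i\ge0$, $\sum\lambda_i=1$, is $\nabla f^*(\sum\lambda_i\nabla fT_i)$. Let $\mathcal T_f$ be the smallest class of selfmaps of $X$ which contains the Bregman firmly nonexpansive maps and is closed under compositions and block operators. All its members are bounded and uniformly continuous on bounded sets. The *minimal displacement* of $T$ is
$$\delta(T):=\inf_{x\in X}\|x-Tx\|.$$

**Definition 2.2.** The function $f$ has property

- (FP) if every $T\in\mathcal T_f$ with bounded range has a fixed point,
- (AFP) if every $T\in\mathcal T_f$ with bounded range satisfies $\delta(T)=0$.

We say that (FP) *fails for two sets* if there are nonempty bounded closed convex sets $A,B$ such that none of the maps
$$P_BP_A\qquad\text{and}\qquad\nabla f^*\big(\lambda\nabla fP_A+(1-\lambda)\nabla fP_B\big),\quad0<\lambda<1,\tag{2.1}$$
has a fixed point. If each of them has positive minimal displacement, we say that (AFP) *fails for two sets*.

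These properties do not change if the norm is replaced by an equivalent one.

## 3. Pairs of projections with positive minimal displacement

Let $Y$ be a closed affine subspace of $X$ with direction space $Y_0:=Y-Y$, and put
$$N_Y(x):=\nabla f(P_Yx)-\nabla f(x).$$
By (c), this functional vanishes on $Y_0$. The map $N_Y$ is bounded and uniformly continuous on bounded sets. For a nonempty bounded closed convex set $B$, define
$$\gamma(b):=\sup_{b'\in B}\langle b'-b,N_Y(b)\rangle\qquad(b\in B).$$
This function is continuous and nonnegative.

**Lemma 3.1.** *If $\gamma(b)>0$ for all $b\in B$, then* (FP) *fails for two sets. If $\inf_B\gamma>0$, then* (AFP) *fails for two sets.*

*Proof.* Let $A$ be the intersection of $Y$ with a closed ball containing $P_Y(B)$, so that $P_A=P_Y$ on $B$. Let $T$ be one of the maps (2.1) and suppose that $\|x_n-Tx_n\|\to0$. Then $(x_n)$ is bounded. We find points $b_n\in B$ with $\gamma(b_n)\to0$, where $b_n$ depends only on $x_n$. This proves both claims, the first by taking a constant sequence.

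If $T=P_BP_A$, let $b_n:=Tx_n$. By (c),
$$\langle b'-b_n,\nabla fP_Ax_n-\nabla fb_n\rangle\le0\quad\text{for all }b'\in B.$$
As $\nabla fP_Ax_n-\nabla fP_Ab_n\to0$, we get $\gamma(b_n)\to0$.

If $T$ is a block operator, let $a_n:=P_Ax_n$ and $b_n:=P_Bx_n$. Then $\nabla fx_n-\lambda\nabla fa_n-(1-\lambda)\nabla fb_n\to0$, and so (c) yields
$$\sup_{a\in A}\langle a-a_n,\nabla fb_n-\nabla fa_n\rangle\to0,\qquad\sup_{b\in B}\langle b-b_n,\nabla fa_n-\nabla fb_n\rangle\to0.$$
Put $a_n':=P_Ab_n$. Adding $\langle a_n'-a_n,\nabla fa_n'-\nabla fb_n\rangle\le0$ to the first relation with $a=a_n'$ gives $\langle a_n'-a_n,\nabla fa_n'-\nabla fa_n\rangle\to0$. Hence $\|a_n'-a_n\|\to0$ by (b), and the second relation gives $\gamma(b_n)\to0$. □

In the following, $H:=\ell^2$ has norm $|\cdot|$, and $\hat w:=w/|w|$ for $w\ne0$. By the theorem of Lin and Sternfeld [17], the closed unit ball of $H$ has a Lipschitz selfmap with positive minimal displacement. The next lemma turns this into a statement about convex combinations.

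**Lemma 3.2.** *Let $e\in H$ be a unit vector, $0<\varrho<1$ and $K:=\{z\in H\mid|z|=1,\ |z-e|\le\varrho\}$. There are a map $S:K\to K$ and a $\kappa>0$ such that every $(z,w)\in\operatorname{conv}\{(y,Sy)\mid y\in K\}$ satisfies*
$$|w-e|\le\varrho,\qquad\hat w\in K,\qquad1-\langle z,\hat w\rangle\ge\kappa.$$

*Proof.* The map $z\mapsto z/\langle z,e\rangle-e$ is a bi-Lipschitz bijection from $K$ onto a closed ball of $e^\perp$. So there are $L,d>0$ and an $L$-Lipschitz map $S:K\to K$ with $|y-Sy|\ge d$ for all $y\in K$.

Let $(z,w)=\sum\lambda_i(y_i,Sy_i)$ be a convex combination. Then $|w-e|\le\varrho$, $|w|\le1$ and $\langle w,e\rangle\ge1-\varrho^2/2$, so $\hat w\in K$. Define $\tau\ge0$ by
$$\tau^2:=\sum\lambda_i|y_i-\hat w|^2=2(1-\langle z,\hat w\rangle).$$
Then $|w-S\hat w|\le L\sum\lambda_i|y_i-\hat w|\le L\tau$. Further,
$$|\hat w-w|=1-|w|=|S\hat w|-|w|\le L\tau.$$
Thus $d\le|\hat w-S\hat w|\le2L\tau$, and $\kappa:=d^2/(8L^2)$ is as required. □

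We now obtain the criterion from which all our examples with positive minimal displacement follow.

**Theorem 3.3.** *Let $f$ be admissible, let $Y$ be a closed affine subspace and let $x_0\in X$. Let $U:H\to Y_0$ and $V:H\to X$ be bounded linear operators. Suppose that there are a unit vector $e\in H$ and a continuous real function $c$ on a neighborhood $W$ of $e$ such that $c(e)\neq0$ and*
$$\langle Vz,N_Y(x_0+Uw)\rangle=c(w)\langle z,w\rangle\quad\text{for all }w\in W,\ z\in H.\tag{3.1}$$
*Then* (AFP) *fails for two sets.*

*Proof.* After multiplying $V$ by a real constant, we can choose $\varrho\in(0,1)$ such that $w\in W$ and $c(w)|w|\ge1$ whenever $|w-e|\le\varrho$. Take $K,S,\kappa$ from Lemma 3.2. By the uniform continuity of $N_Y$ on bounded sets, there is an $\eta>0$ with
$$\|N_Y(x_0+Uw+\eta Vz)-N_Y(x_0+Uw)\|\le\frac{\kappa}{4\|V\|}\quad\text{for all }|w|,|z|\le1.$$
Let $B$ be the closure of
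$$B_0:=\operatorname{conv}\{x_0+USy+\eta Vy\mid y\in K\}.$$

Every $b\in B_0$ has the form $x_0+Uw+\eta Vz$ with $(z,w)$ as in Lemma 3.2. The point $b':=x_0+US\hat w+\eta V\hat w$ also lies in $B_0$. Since $N_Y(b)$ vanishes on the range of $U$ and $|\hat w-z|\le2$, we get
$$\begin{aligned}\langle b'-b,N_Y(b)\rangle&=\eta\langle V(\hat w-z),N_Y(b)\rangle\\&\ge\eta\langle V(\hat w-z),N_Y(x_0+Uw)\rangle-\eta\kappa/2\\&=\eta\,c(w)|w|\,(1-\langle z,\hat w\rangle)-\eta\kappa/2\ \ge\ \eta\kappa/2.\end{aligned}$$
By continuity, $\gamma\ge\eta\kappa/2$ on $B$, and Lemma 3.1 applies. □

*Remark* 3.4. The function $\gamma$ depends only on the restriction of $f$ to a closed subspace containing $Y$ and $B$. So it suffices to verify the hypotheses of Lemma 3.1 or Theorem 3.3 for such a restriction.

## 4. Functions of the norm of $\ell^p$

In this section, $1<p<\infty$ and $X=E\oplus_p\ell^p$, where $E$ is finite-dimensional and possibly trivial. We assume that $f$ is admissible and of the form
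$$f(t,h)=\Phi(t,\|h\|_p).\tag{4.1}$$
We extend $\Phi$ evenly in its second argument. It is then the restriction of $f$ to a finite-dimensional subspace, and so is continuously differentiable, strictly convex and supercoercive. With $Jh:=(|h_i|^{p-1}\operatorname{sgn}h_i)_i$, we have
$$\nabla f(t,h)=\big(\nabla_t\Phi(t,\|h\|_p),\ \partial_s\Phi(t,\|h\|_p)\,\|h\|_p^{1-p}Jh\big),\tag{4.2}$$
where the second component is $0$ for $h=0$.

### 4.1. Existence of approximate and exact fixed points

Let $R_k$ be the operator, on $X$ or on $X^*$, which sets the finite-dimensional component and the first $k$ coordinates to zero. Call a sequence $(x_n)$ *regular* if it has a weak limit $x$ and $\rho(x_n):=\lim\|x_n-x\|$ exists. Every bounded sequence has a regular subsequence.

**Lemma 4.1.** *If $(x_n)$ and $(\xi_n):=(\nabla fx_n)$ are regular with weak limits $x$ and $\xi$, then*
$$\lim\langle x_n-x,\xi_n-\xi\rangle=\rho(x_n)\rho(\xi_n).$$

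*Proof.* We may pass to subsequences. Put $a:=\rho(x_n)$. For $a=0$ the claim is clear, so let $a>0$.

Write $x_n=(t_n,h_n)$ and $x=(t,h)$. Then $\liminf\|h_n\|_p>0$. By (4.2), the second component of $\xi_n$ is $c_nJh_n$ for a bounded sequence $c_n\ge0$, and we may assume that $c_n\to c$. As $h_n\to h$ coordinatewise, the second component of $\xi$ is $cJh$. Moreover, if $k_n\to\infty$ sufficiently slowly, then $r_n:=R_{k_n}h_n$ satisfies
$$\|x_n-x-r_n\|\to0,\qquad\|\xi_n-\xi-cJr_n\|\to0.$$
Hence $\|r_n\|_p\to a$, $\rho(\xi_n)=ca^{p-1}$ and $\langle x_n-x,\xi_n-\xi\rangle\to ca^p$. □

For $T\in\mathcal T_f$, write $T^\sharp:=\nabla f\circ T\circ\nabla f^*$. Under $T\mapsto T^\sharp$, compositions remain compositions and block operators become convex combinations.

**Lemma 4.2.** *Let $T\in\mathcal T_f$, and let $(\zeta_n)$ and $(T^\sharp\zeta_n)$ be regular with weak limits $\zeta$ and $\xi$. Then:*

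*(1) $\rho(T^\sharp\zeta_n)\le\rho(\zeta_n)$.*

*(2) If equality holds and $\Phi(t,s)=g(t)+c|s|^p$, then $\xi=T^\sharp\zeta$.*

*Proof.* First let $T$ be Bregman firmly nonexpansive. Put $x_n:=T\nabla f^*\zeta_n$ and $\xi_n:=\nabla fx_n=T^\sharp\zeta_n$. Passing to a subsequence, we may assume that $(x_n)$ is regular with weak limit $x$ and that
$$\Delta:=\lim\langle x_n-x,(\zeta_n-\zeta)-(\xi_n-\xi)\rangle$$
exists. The defining inequality of $T$ gives
$$\langle x_n-x_m,(\zeta_n-\xi_n)-(\zeta_m-\xi_m)\rangle\ge0.$$
Letting $m\to\infty$ and then $n\to\infty$ yields $2\Delta\ge0$. Together with Lemma 4.1, we get
$$0\le\Delta\le\rho(x_n)\big(\rho(\zeta_n)-\rho(\xi_n)\big).$$
This proves (1) if $\rho(x_n)>0$. If $\rho(x_n)=0$, then $\rho(\xi_n)=0$ by the continuity of $\nabla f$, and (1) holds as well.

Under the assumptions of (2), we have $\Delta=0$. Also, $\nabla f(t,h)=(\nabla g(t),cpJh)$ is weakly sequentially continuous, so $\xi=\nabla fx$. With $z:=\nabla f^*\zeta$, we obtain
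$$0\le\lim\langle x_n-Tz,(\zeta_n-\xi_n)-(\zeta-\nabla fTz)\rangle=\Delta-\langle x-Tz,\nabla fx-\nabla fTz\rangle.$$
By strict monotonicity $x=Tz$, that is, $\xi=T^\sharp\zeta$.

It remains to see that (1) and (2) are preserved by the two operations. We may assume that all intermediate sequences are regular. For a composition,
$$\rho(T_2^\sharp T_1^\sharp\zeta_n)\le\rho(T_1^\sharp\zeta_n)\le\rho(\zeta_n).$$
For a convex combination with positive weights,
$$\rho\Big(\sum\lambda_iT_i^\sharp\zeta_n\Big)\le\sum\lambda_i\rho(T_i^\sharp\zeta_n)\le\rho(\zeta_n).$$
In both cases, equality of the outer terms forces equality for every factor, and then (2) can be applied to each factor in turn. □

**Proposition 4.3.** *Every admissible $f$ of the form (4.1) has* (AFP). *If $\Phi(t,s)=g(t)+c|s|^p$, then $f$ has* (FP).

*Proof.* For a nonempty bounded set $M\subseteq X^*$, let
$$\mu(M):=\lim_k\sup_{\zeta\in M}\|R_k\zeta\|.$$
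This quantity is monotone in $M$, is unchanged by taking closed convex hulls, and vanishes only for relatively compact $M$.

It also equals the supremum of $\rho(\zeta_n)$ over all regular sequences in $M$. Indeed, $\rho(\zeta_n)=\lim_n\|R_k(\zeta_n-\zeta)\|$ for each $k$, which gives $\rho(\zeta_n)\le\mu(M)$. Conversely, choose $\zeta_n\in M$ with $\|R_n\zeta_n\|\to\mu(M)$. Any regular subsequence then has $\rho\ge\mu(M)$. So Lemma 4.2 gives
$$\mu(T^\sharp M)\le\mu(M)\quad\text{for all }T\in\mathcal T_f.$$

Let $T\in\mathcal T_f$ have bounded range and let $0<\theta<1$. We argue as in [10]. Let $Q_0$ be a closed ball around $0$ containing the range of $T^\sharp$, and put $Q_{j+1}:=\overline{\operatorname{conv}}(\theta T^\sharp Q_j)$. These sets are weakly compact and decreasing, and $\mu(Q_j)\le\theta^j\mu(Q_0)$. Their intersection is therefore nonempty, compact, convex and invariant under $\theta T^\sharp$. By Schauder's theorem, $\theta T^\sharp$ has a fixed point in $Q_0$.

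Letting $\theta\to1$, we obtain a bounded sequence with $\|\zeta_n-T^\sharp\zeta_n\|\to0$. By (a), $\delta(T)=0$.

Finally, we may assume that $(\zeta_n)$ is regular with weak limit $\zeta$. Then $(T^\sharp\zeta_n)$ is regular with the same weak limit and the same value of $\rho$. If $\Phi(t,s)=g(t)+c|s|^p$, Lemma 4.2(2) shows that $\nabla f^*\zeta$ is a fixed point of $T$. □

### 4.2. Pairs of projections without a fixed point

For $\tau\in\mathbb R$ and $t\in E$, put
$$\Psi_\tau(t):=\min_{s\in\mathbb R}\big(\Phi(t,s)-\tau s\big).$$
The minimum is attained at the unique $s(t,\tau)$ with $\partial_s\Phi(t,s(t,\tau))=\tau$. The function $\Psi_\tau$ is convex and differentiable, with $\nabla\Psi_\tau(t)=\nabla_t\Phi(t,s(t,\tau))$. Further, $\Psi_0=\Phi(\cdot,0)$ and $\Psi_{-\tau}=\Psi_\tau$.

**Lemma 4.4.** *Let $\dim E\ge2$ and suppose that $\Phi(t,s)-\Phi(t,0)$ is not independent of $t$. Then there are $t_0,t_1\in E$ and $\tau>0$ such that*
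$$\nabla\Psi_0(t_1)-\nabla\Psi_0(t_0)\quad\text{and}\quad\nabla\Psi_\tau(t_1)-\nabla\Psi_\tau(t_0)$$
*are linearly independent.*

*Proof.* Suppose not, and fix $\tau>0$. The map $\nabla\Psi_0:E\to E^*$ is a bijection, and $F:=\nabla\Psi_\tau\circ(\nabla\Psi_0)^{-1}$ satisfies $F(\xi)-F(\xi')\in\mathbb R(\xi-\xi')$ for all $\xi,\xi'$. For three affinely independent points, the three scalar factors coincide by linear independence. As $\dim E\ge2$, the factor is thus a constant $\lambda$. Hence $\Psi_\tau=\lambda\Psi_0+l$ with an affine function $l$.

Since $\Phi(t,s)\ge\Phi(t,0)$, we have for every $0<\theta<1$ that
$$\Psi_0(t)\ge\Psi_\tau(t)\ge\theta\Psi_0(t)+\inf_{t',s}\big((1-\theta)\Phi(t',s)-\tau s\big).$$
The infimum is finite by supercoercivity. Dividing by $\Psi_0(t)$ and letting $\|t\|\to\infty$ gives $\theta\le\lambda\le1$. So $\lambda=1$. Then $l\le0$, and so $l$ is constant.

Thus $\Psi_\tau-\Psi_0$ is constant for every $\tau$. As $\Phi(t,s)=\sup_\tau(\Psi_\tau(t)+\tau s)$, the difference $\Phi(t,s)-\Phi(t,0)$ is independent of $t$, a contradiction. □

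**Proposition 4.5.** *Under the assumptions of Lemma 4.4,* (FP) *fails for two sets.*

*Proof.* Take $t_0,t_1,\tau$ from Lemma 4.4, put $s_1:=s(t_0,\tau)>0$ and let $Y:=\{t_1\}\times\ell^p$.

Consider a point $(t,h)$ and put $\tau':=\partial_s\Phi(t,\|h\|_p)$. By (4.2) and (c), we have $P_Y(t,h)=(t_1,s(t_1,\tau')h/\|h\|_p)$, with second component $0$ if $h=0$. Therefore
$$N_Y(t,h)=\nabla\Psi_{\tau'}(t_1)-\nabla\Psi_{\tau'}(t)=:n(t,\|h\|_p)\in E^*.$$
The function $n$ is continuous. Strict monotonicity of $\nabla f$ gives $\langle t_1-t,n(t,s)\rangle>0$ for $t\ne t_1$.

The functionals $n(t_0,0)$ and $n(t_0,s_1)$ are linearly independent. So, with $v':=t_1-t_0$, there are a $v\in E$ and a closed ball $D\subseteq E$ around $t_0$ such that
$$\langle v,n(t,0)\rangle>0>\langle v,n(t,s_1)\rangle,\qquad\langle v',n(t,s)\rangle>0\qquad(t\in D,\ 0\le s\le s_1).\tag{4.3}$$

Choose a continuous curve $h:(0,1]\to\ell^p$ with $\|h(\theta)\|_p=s_1$ which tends weakly to $0$ as $\theta\to0$. For example, normalize the polygonal path through the unit vectors. Put $h(0):=0$. Choose $\eta>0$ so small that the first component of
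$$b(\theta):=\big(t_0+\eta(\theta v-\theta^2v'),\ h(\theta)\big),\qquad0\le\theta\le1,$$
stays in $D$. The curve $b$ is weakly continuous, so its image is weakly compact. Let $B$ be the closed convex hull of this image.

Suppose that $\gamma(b_*)=0$ for some $b_*\in B$. Then $b_*$ maximizes $n_*:=N_Y(b_*)$ on $B$. By (4.3), the function
$$\theta\mapsto\langle b(\theta),n_*\rangle=\langle t_0,n_*\rangle+\eta\big(\theta\langle v,n_*\rangle-\theta^2\langle v',n_*\rangle\big)$$
is strictly concave. So it has a unique maximizer $\theta_*\in[0,1]$, and $\theta_*>0$ if, and only if, $\langle v,n_*\rangle>0$.

By Milman's theorem, the extreme points of $B$ lie on the curve. Hence the face of $B$ on which $n_*$ is maximal has $b(\theta_*)$ as its only extreme point, and so $b_*=b(\theta_*)$ by the Krein–Milman theorem.

If $\theta_*=0$, then $h(\theta_*)=0$ and (4.3) gives $\langle v,n_*\rangle>0$. If $\theta_*>0$, then $\|h(\theta_*)\|_p=s_1$ and (4.3) gives $\langle v,n_*\rangle<0$. Both are impossible. So $\gamma>0$ on $B$, and Lemma 3.1 applies. □

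Combining these results, we obtain the first classification.

**Theorem 4.6.** *Let $f(t,h)=\Phi(t,\|h\|_p)$ be admissible on $E\oplus_p\ell^p$, where $\dim E<\infty$ and $1<p<\infty$. Then $f$ has* (AFP). *It has* (FP) *if, and only if,*
$$f(t,h)=g(t)+c\|h\|_p^p$$
*for some $g:E\to\mathbb R$ and $c>0$. Otherwise,* (FP) *fails for two sets.*

*Proof.* In view of Proposition 4.3, it remains to derive the stated form when (FP) does not fail for two sets. Move the first two coordinates of $\ell^p$ into $E$. The form (4.1) is preserved, and the new finite-dimensional part has dimension at least two. Proposition 4.5 then gives a function $\chi$ with
$$\Phi\big(t,(a^p+s^p)^{1/p}\big)=\Phi(t,a)+\chi(s)\quad\text{for all }t\in E,\ a,s\ge0.$$
Setting $a=0$ gives $\Phi(t,s)=\Phi(t,0)+\chi(s)$. It follows that $u\mapsto\chi(u^{1/p})$ is continuous and additive, so $\chi(s)=cs^p$. Supercoercivity forces $c>0$. □

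## 5. Rearrangement invariant functions

Now let $X$ be a reflexive rearrangement invariant Banach function space over $[0,1]$ (see [4]) which contains $L^q$ for some $q<\infty$. Then simple functions are dense in $X$, the dual $X^*$ is the associate space with the integral pairing, and conditional expectations act boundedly on both spaces.

A function $f$ on $X$ is *rearrangement invariant* if $f(x)$ depends only on the distribution of $x$. This covers functions of the norm as well as integral functionals $\int\varphi(x(t))\,dt$. Both $X$ and $f$ carry over to any atomless standard probability space.

**Lemma 5.1.** *If $f$ is admissible and rearrangement invariant, then for every $x\in X$ there is a Borel function $\vartheta$ with $\nabla f(x)=\vartheta(x)$ almost everywhere.*

This follows from the known fact that such functions decrease under conditional expectations (compare [9]). A proof is included in the appendix.

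We realize $X$ on $[0,1]\times\mathbb R^{\mathbb N}$, with points $(t,\omega)$, where the $\omega_i$ are independent and have the standard Gaussian distribution $\nu$. For $w\in H$, put $Gw:=\sum w_i\omega_i$. Since $L^q\subseteq X$, this defines a bounded operator $G:H\to X$. Functions on $[0,1]$ are identified with functions of $t$. By Lemma 5.1, this identification is compatible with $\nabla f$.

**Lemma 5.2.** *Let $f$ be admissible and rearrangement invariant. Let $m=m(t)$ be bounded with an atomless distribution, let $\sigma>0$ and put $x:=m+\sigma\omega_1$. If $\nabla f(x)$ is not a linear combination of $x$ and $1$, then* (AFP) *fails for two sets.*

*Proof.* Write $\nabla f(x)=\vartheta(x)$ and consider the integrable function
$$u(t):=\int\vartheta(m(t)+\sigma s)\,s\,d\nu(s).$$

We first show that $u$ is not almost everywhere constant. Put
$$\Theta(a):=\int\vartheta(a+\sigma s)\,d\nu(s)=\frac{e^{-a^2/2\sigma^2}}{\sqrt{2\pi}\,\sigma}\int\vartheta(y)\,e^{-y^2/2\sigma^2}e^{ay/\sigma^2}\,dy.$$
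This Laplace transform converges absolutely on an interval $I$ which contains $m(t)$ for almost all $t$. As the distribution of $m$ is atomless, almost all $m(t)$ lie in the interior of $I$. There $\Theta$ is analytic, and $u(t)=\sigma\Theta'(m(t))$.

If $u$ were almost everywhere constant, then $\Theta'$ would be constant on an uncountable set. So $\Theta(a)=\alpha a+\beta$ in the interior of $I$. The function $y\mapsto\alpha y+\beta$ has the same Gaussian averages. By uniqueness of the Laplace transform, $\vartheta(y)=\alpha y+\beta$ for Lebesgue almost all $y$. Since the distribution of $x$ is absolutely continuous, $\nabla f(x)=\alpha x+\beta$, contrary to the assumption.

Hence there is a bounded function $k=k(t)$ with $\int k=0$ and $\int ku\ne0$. We apply Theorem 3.3 with the closed subspace $Y$ of all functions depending only on $\omega$, and with
$$x_0:=m,\qquad Uw:=\sigma Gw,\qquad Vz:=k\cdot Gz,\qquad e:=(1,0,0,\dots).$$

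Let $w\ne0$. By Lemma 5.1, $\nabla fP_Y(m+Uw)$ depends only on $\omega$. As $\int k=0$, it annihilates every $Vz$. Also by Lemma 5.1, $\nabla f(m+Uw)$ is a function of $(t,Gw)$. If $z\perp w$, then $Gz$ has mean zero and is independent of $(t,Gw)$, so $\langle Vz,\nabla f(m+Uw)\rangle=0$. Decomposing a general $z$ along $w$ and $w^\perp$ gives (3.1) with
$$c(w):=-|w|^{-2}\langle Vw,\nabla f(m+Uw)\rangle.$$
This function is continuous for $w\neq0$, and $c(e)=-\int ku\ne0$. □

We can now prove the second classification.

**Theorem 5.3.** *Let $X$ be a reflexive rearrangement invariant Banach function space over $[0,1]$ containing $L^q$ for some $q<\infty$, and let $f$ be admissible and rearrangement invariant.*

*(1) $f$ has* (AFP) *if, and only if, $X=L^2$ with an equivalent norm and $f(x)$ depends only on the mean and the variance of $x$.*

*(2) $f$ has* (FP) *if, and only if, $X=L^2$ with an equivalent norm and $f(x)=g(\int x)+c\|x\|_2^2$ for some $g:\mathbb R\to\mathbb R$ and $c>0$.*

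*Whenever one of the two properties fails, it fails for two sets.*

*Proof.* Suppose that (AFP) does not fail for two sets. Let $m=m(t)$ be a nonconstant element of $X$. Choose bounded functions $m_n$ with atomless distributions such that $m_n\to m$ in $X$, for instance simple functions plus small nonzero multiples of $t$. Put $x_n:=m_n+\omega_1/n$.

By Lemma 5.2, $\nabla f(x_n)=\alpha_nx_n+\beta_n$. We have $x_n\to m$ and $\nabla f(x_n)\to\nabla f(m)$ in $L^1$. As $m$ and $1$ are linearly independent, the coefficients converge. Thus
$$\nabla f(m)=\alpha m+\beta\tag{5.1}$$
for some $\alpha,\beta$ depending on $m$.

We return to the space $X$ over $[0,1]$. By Lemma 5.1, $\nabla f$ maps constants to constants, and by supercoercivity it attains every constant in this way. As $\nabla f$ is injective, $\alpha\ne0$ in (5.1). It follows that $X\subseteq X^*$ and $X^*=\nabla f(X)\subseteq X$ as sets of functions. The first inclusion gives $X\subseteq L^2$, and hence $L^2\subseteq X^*=X$. The norms are equivalent by the closed graph theorem.

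The functions with a given mean and a given positive variance form a sphere in an affine subspace of $L^2$. Any two of its points are joined by a smooth arc in this sphere, and the tangent at a point $x$ of the arc is orthogonal to $1$ and to $x$. By (5.1), $f$ is constant along the arc. So $f(x)$ depends only on the mean and the variance of $x$.

Conversely, such an $f$ has the form (4.1) with $p=2$, where $E$ consists of the constants and $\ell^2$ is identified with the functions of mean zero. Theorem 4.6 now gives the remaining direction of (1). It also gives (2) and the last assertion, since $\|x-\int x\|_2^2=\|x\|_2^2-(\int x)^2$. □

## 6. Special cases and consequences

### 6.1. Powers of the norm and perturbations of the Hilbert case

On a uniformly convex and uniformly smooth space, $\|\cdot\|^r/r$ is admissible for all $1<r<\infty$. Theorems 4.6 and 5.3 therefore give the following.

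**Corollary 6.1.** *Let $1<p,r<\infty$ and $f=\|\cdot\|_p^r/r$.*

*(1) On $L^p[0,1]$ with $p\ne2$,* (AFP) *fails for two sets.*

*(2) On $\ell^p$,* (AFP) *holds. Property* (FP) *holds for $r=p$ and fails for two sets for $r\ne p$.*

For $r=2$ and $p\ne2$, a composition of two generalized projections onto bounded sets can thus be free of fixed points in $\ell^p$ and can have positive minimal displacement in $L^p$. The Schatten classes behave like $L^p$ in this respect.

**Corollary 6.2.** *Let $1<p,r<\infty$ with $p\ne2$. Let $X$ be uniformly convex and uniformly smooth and contain $\ell^2\oplus_p\ell^2$ isometrically, as the Schatten class $S_p$ does. Then* (AFP) *fails for two sets for $f=\|\cdot\|^r/r$.*

*Proof.* In $S_p$, such a subspace is formed by the matrices supported on two rows, with the two rows using disjoint infinite sets of columns.

By Remark 3.4, we may assume that $X=H'\oplus_pH'$, where $H'=\mathbb Re_0\oplus H$ is an orthogonal sum and $|e_0|=1$. Let $Y$ be the diagonal, and put $x_0:=(e_0,0)$, $Uw:=(w,w)$ and $Vz:=(z,-z)$. We have
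$$\nabla f(x_1,x_2)=\|(x_1,x_2)\|^{r-p}\big(|x_1|^{p-2}x_1,\ |x_2|^{p-2}x_2\big).$$
So the gradient at a point of $Y$ annihilates $Vz$. Hence (3.1) holds for $w\ne0$ with
$$c(w)=\|x_0+Uw\|^{r-p}\big(|w|^{p-2}-(1+|w|^2)^{p/2-1}\big).$$
This is continuous and nonzero, so Theorem 3.3 applies. □

*Remark* 6.3. For $0<\varepsilon<1$, the function
$$f(x)=\tfrac12\|x\|_2^2+\varepsilon\int(1-\cos x(t))\,dt$$
on $L^2[0,1]$ is $(1-\varepsilon)$-strongly convex and has a $(1+\varepsilon)$-Lipschitz gradient, so it is admissible. It is not a function of the mean and the variance. By Theorem 5.3, (AFP) fails for two sets, however small $\varepsilon$ is.

### 6.2. Uniformly Bregman strongly nonexpansive maps

Following [19, Definition 4.3], $T:X\to X$ is *uniformly Bregman strongly nonexpansive* if for all $\varepsilon,b>0$ there is an $\omega>0$ such that, for all $\|x\|,\|y\|\le b$,
$$\|Ty-y\|<\omega\ \text{ and }\ D_f(y,x)-D_f(y,Tx)<\omega\quad\text{imply}\quad D_f(Tx,x)<\varepsilon.$$
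Bregman projections have this property [19, Lemma 4.9]. For such maps, a bounded sequence of approximate fixed points always yields a fixed point.

**Lemma 6.4.** *Let $f$ be admissible and let $T$ be uniformly Bregman strongly nonexpansive. If $y_n\to x$ weakly and $\|y_n-Ty_n\|\to0$, then $Tx=x$.*

*Proof.* The function $y\mapsto D_f(y,x)-D_f(y,Tx)$ is continuous and affine. So its values at $y_n$ tend to $-D_f(x,Tx)\le0$. Given $\varepsilon>0$, both premises above therefore hold with $y=y_n$ for large $n$, and $D_f(Tx,x)<\varepsilon$. Hence $Tx=x$. □

In particular, the closedness assumption on the fixed point set in the second part of [19, Theorem 6.10] is always satisfied. The common fixed point in [19, Theorems 4.16 and 4.20], on the other hand, cannot be dispensed with.

**Corollary 6.5.** *Let $f=\|\cdot\|_p^r/r$ on $\ell^p$, where $1<p,r<\infty$ and $r\ne p$. There are bounded closed convex sets $A,B$ such that none of the maps (2.1) is uniformly Bregman strongly nonexpansive.*

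*Proof.* By Corollary 6.1(2), we can choose $A,B$ such that each of these maps has a bounded sequence of approximate fixed points but no fixed point. Apply Lemma 6.4 to a weakly convergent subsequence. □

*Remark* 6.6. Suppose that (AFP) fails for $A,B$ and let $T:=P_BP_A$. Then every Picard iteration of $T$ satisfies $\|x_{n+1}-x_n\|\ge\delta(T)>0$ for all $n$. For the Halpern-type iteration
$$x_{n+1}=\nabla f^*\big(\alpha_n\nabla fu+(1-\alpha_n)\nabla fTx_n\big)$$
with $\alpha_n\to0$, fact (a) gives $\|x_{n+1}-Tx_n\|\to0$. So $\liminf\|x_{n+1}-x_n\|\ge\delta(T)$ for every anchor and every starting point. Thus the asymptotic regularity underlying [19, Corollary 5.4 and Theorem 7.1] can fail for all initial data at once when the sets do not meet.

## Appendix

*Proof of Lemma 5.1.* Let $\mathbb E$ be the conditional expectation with respect to the $\sigma$-algebra generated by $x$. We first show that $f(\mathbb Ey)\le f(y)$ for all $y\in X$. We use that $f$ is weakly lower semicontinuous, and that a bounded sequence in $X$ which converges in $L^1$ converges weakly in $X$.

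Given a finite partition $\mathcal P$ into sets of positive measure, choose a measure preserving automorphism $\pi$ which leaves every cell invariant and is ergodic on it. The averages $\frac1n\sum_{j<n}y\circ\pi^j$ are bounded in $X$ and converge in $L^1$ to the conditional expectation $\mathbb E_{\mathcal P}y$. By convexity and invariance, $f$ is at most $f(y)$ at each average. Hence $f(\mathbb E_{\mathcal P}y)\le f(y)$. Now take increasing finite partitions which generate the $\sigma$-algebra of $x$ up to null sets. The martingale convergence theorem then gives $f(\mathbb Ey)\le f(y)$.

Put $\xi:=\nabla f(x)$. Since $\mathbb Ex=x$, we have for all $y\in X$ that
$$f(y)\ge f(\mathbb Ey)\ge f(x)+\langle\mathbb Ey-x,\xi\rangle=f(x)+\langle y-x,\mathbb E\xi\rangle.$$
So $\mathbb E\xi$ is a subgradient of $f$ at $x$. As $f$ is differentiable, $\xi=\mathbb E\xi$, which is a Borel function of $x$. □
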